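# Maximal Ordinal Two-Factorization Has No Polynomial Kernel Unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal ordinal two-factorization covers as many incidences of a formal context as possible with two Ferrers relations. The known approach to computing one passes through a bipartite subgraph problem. We show that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the question whether all but $k$ incidences can be covered cannot be compressed in polynomial time to a size polynomial in $k$. Under the same assumption, no efficiently computable graph turns it into a bipartite subgraph problem with $k^{O(1)}$ deleted vertices. The kernel lower bound extends to edge deletion to circular-arc graphs and to trapezoid graphs, and to completion to rectangle graphs. On the positive side, for every fixed number of factors and every fixed $\varepsilon>0$, we cover a $1-\varepsilon$ fraction of the optimum in time polynomial in the size of the context and its concept lattice.

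## 1 Introduction

Ordinal factor analysis, introduced by Ganter and Glodeanu [16], draws a binary dataset in the plane without treating its entries as numbers. Each axis is a chain of attributes, and the position of an object tells how far along this chain it has all of them. Everything that can be read from such a biplot is true. Usually, however, some incidences cannot be read from it. We call the smallest possible number of missing incidences the *loss* of the dataset.

The loss is zero exactly if the incompatibility graph of the dataset is bipartite [10]. Dürrschnabel and Stumme [14] showed that computing the loss is NP-hard. Their algorithm Ord2Factor repeatedly deletes vertices from the incompatibility graph to make it bipartite. They asked whether one optimal deletion step always suffices, in which case the algorithm would be exact.

Behind this question is a more general one. A biplot is most useful if its loss $k$ is small, even when the dataset is large. The bipartite subgraph problem behaves well in this situation, since randomized preprocessing shrinks it to a size polynomial in $k$ [21]. If the incompatibility graph is not quite the right graph, one may hope for a better one, or for preprocessing rules that act on the data directly.

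We show that neither exists unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, an inclusion that would collapse the polynomial hierarchy (Theorem 2 and Corollary 1). For the proof, we construct contexts of loss zero in which it is NP-hard to find the cheapest way to exchange the two factors at one end. We then join many of them so that the exchange has to happen in one, while all the others remain free of loss. The conditional lower bound carries over to three classical generalizations of interval graphs (Corollary 2).

We complement this with an approximation scheme for the number of covered incidences (Theorem 3). It applies to every fixed number of factors and is polynomial in the size of the context and its concept lattice.

## 2 Related Work

This work belongs to formal concept analysis [17]. The hardness proof in [14] starts from the problem of extending an order to a two-dimensional one, whose complexity was determined by Brightwell and Massow [5]. For that problem, the bipartite subgraph approach and the question of its exactness appear in [12].

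For every fixed number of factors other than two, the existence of polynomial kernels is already decided. One factor corresponds to edge deletion to chain graphs, which has a polynomial kernel [11]. Translated to contexts, results on scheduling by Correa and Schulz [7] and by Ambühl and Mastrolilli [2] even show that the loss of one factor is the vertex cover number of the incompatibility graph. For three or more factors, Yannakakis [26] proved that recognizing loss zero is NP-complete.

Kernels for edge modification problems are surveyed in [8]. Lower bounds are known for many classes defined by one forbidden induced subgraph [6, 20]. Interval graphs, in contrast, were recently shown to admit polynomial kernels for completion [23] and for deletion and editing [27]. The kernel of Sheng, Bai and Xiao [23] passes through the bipartite subgraph problem, which is the route that Corollary 1 rules out here.

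Our lower bound uses the cross-composition framework [4]. The underlying hardness proof borrows Smith's ratio rule [24] and the level-by-level vertex numbering from the theory of queue layouts [19].

The closest predecessor of our approximation scheme is the greedy algorithm of [13], which also works on the concept lattice. For $r$ factors, the standard analysis of greedy covering [22] gives it the ratio $1-(1-1/r)^r$, which is $3/4$ for a biplot.

## 3 Foundations

A *formal context* $\mathbb K=(G,M,I)$ consists of disjoint finite sets $G$ of objects and $M$ of attributes, and a set $I\subseteq G\times M$ of *incidences*. We write $g\lhd m$ for $(g,m)\notin I$. A *concept* is a pair $(A,B)$ that is maximal with $A\times B\subseteq I$. Its *extent* is $A$ and its *intent* is $B$. The set $\mathfrak B$ of concepts is ordered by inclusion of extents.

A relation $F$ is a *Ferrers relation* if $(g,m),(h,n)\in F$ implies $(g,n)\in F$ or $(h,m)\in F$. An *ordinal factor* is a Ferrers relation contained in $I$. The *loss* of $\mathbb K$ is the minimum of $|I\setminus(F_1\cup F_2)|$ over all pairs of ordinal factors. The context is *two-factorizable* if its loss is zero.

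The *Ordinal Two-Factorization Problem* asks whether the loss is at most a given parameter $k$. In [14], exactly $k$ incidences are removed. For $k\le|I|$ this is the same question, because a Ferrers relation can be shrunk one pair at a time.

We describe factors by linear orders. A linear order on $G\cup M$ is *admissible* if $g\lhd m$ implies $g<m$. It *covers* the pairs $(g,m)$ with $m<g$, and these form an ordinal factor. Every ordinal factor $F$ arises in this way. To see this, list the objects by their nested attribute sets in $F$, and put each attribute directly before the first object that has it in $F$, or at the end if there is none.

Two incidences $(g,m)$ and $(h,n)$ are *incompatible* if $g\lhd n$ and $h\lhd m$. No admissible order covers both. The *incompatibility graph* has vertex set $I$ and the incompatible pairs as edges.

Given positive integer weights $w$ on $G\cup M$, the *weighted loss* charges $w(g)w(m)$ for each uncovered incidence $(g,m)$.

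**Lemma 1.** *The weighted loss equals the loss of the context in which every element $x$ is replaced by $w(x)$ copies.*

*Proof.* Two admissible orders of the weighted context extend to the copies at the same cost if copies are placed consecutively. Conversely, take two admissible orders of the copies and choose one copy of each element independently and uniformly at random. The expected weighted cost of the restricted orders equals the cost of the given ones. ∎

A *polynomial compression* maps an instance with parameter $k$, in polynomial time, to an equivalent instance of size $k^{O(1)}$ of some fixed problem. It is a *polynomial kernel* if this is the original problem.

A *cross-composition* receives instances $x_1,\dots,x_T$ of a problem. In time polynomial in their total length, it outputs one instance of a parameterized problem that is positive if and only if some $x_\tau$ is positive. The parameter must be polynomial in $\max_\tau|x_\tau|+\log T$. The inputs may be assumed to be equivalent under a polynomial-time decidable equivalence relation with polynomially many classes among the strings up to any given length.

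**Proposition 1** ([4, 9])**.** *If an NP-hard problem cross-composes into a parameterized problem that has a polynomial compression, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. This also holds for bounded-error randomized compressions that never turn a positive instance into a negative one.*

## 4 A Hard Sequencing Problem

In this section, we isolate the problem that arises when the two factors are exchanged. We write $[\cdot]$ for the indicator of a statement.

An instance of the *Sequencing Problem* consists of a list of jobs $1,\dots,p$, a permutation $\pi$ of the jobs, non-negative integer weights $(\alpha_j,\beta_j,\gamma_j)$ for every job, and a threshold $t$. All numbers are written in unary. Job $j$ has three symbols $y_j,q_j,z_j$. A *sequence* is a linear order of the $3p$ symbols such that

- $y_j<q_i$ whenever $j\le i$ and $\pi(j)\le\pi(i)$, and
- $y_j<z_i$ whenever $j\le i$.

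Its cost is
$$
\sum_{j<i,\ \pi(j)>\pi(i)}\alpha_j\beta_i\,[y_j<q_i]\;+\;\sum_{j>i}\alpha_j\gamma_i\,[y_j<z_i]. \tag{1}
$$
The question is whether some sequence has cost at most $t$.

We reduce from Vertex Cover. Every vertex becomes two heavy jobs that can be swapped at a small price. Every edge becomes a light job that has a cheap position exactly if the jobs of one of its two vertices are swapped.

### 4.1 Numbering the Graph

Consider a graph on the vertices $1,\dots,s$, with edges written as $(u,v)$ where $u<v$. We call it *arranged* if some vertices are marked as *special* so that the following conditions hold.

- **(A1)** If $u$ is special, then $u+1$ is not special and $(u,u+1)$ is an edge. It is the only edge with smaller end $u$ and the only edge with larger end $u+1$. Such edges are *short*, and all others are *long*.
- **(A2)** If $(u,v)$ and $(u',v')$ are long and $u<u'$, then $v\le v'$.

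**Lemma 2.** *Vertex Cover is NP-hard on arranged graphs.*

*Proof.* Vertex Cover is NP-hard on planar graphs [18]. Compute a plane straight-line drawing [15] and shear it so that the vertices have distinct heights. Draw a horizontal line through every vertex, and one more between any two consecutive such lines. Subdivide every edge wherever it crosses a line, which happens at least once. Number the vertices line by line, and from left to right within a line. Edges now join consecutive lines and do not cross, so all edges satisfy the condition in (A2).

If an original edge has an odd number of subdivision vertices, split one of them into two adjacent, consecutively numbered vertices. The first is special and keeps the edge to the previous line. The second keeps the edge to the next line. The result is arranged, and every original edge is subdivided an even number of times. Subdividing an edge twice raises the vertex cover number by exactly one. ∎

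Fix an arranged graph with $s\ge2$ vertices and sort its edges lexicographically. For an edge $e=(u,v)$, let $\rho_e$ be the largest vertex that occurs in $e$ or in an earlier edge. Both $u$ and $\rho_e$ are non-decreasing along the list, and $u<v\le\rho_e$. If $e$ is long, then $\rho_e=v$ by (A1) and (A2).

We assign a point $(A_v,C_v)$ in the plane to every vertex. Let $\mu=s^3+2$ and $D=\mu s^3$. Let $f_i=1$ if $i$ is special and $f_i=\mu$ otherwise. Define
$$
A_v=\sum_{i<v} i f_i,\qquad C_v=A_v^2-D\,[v\text{ is special}].
$$
Further, let $b_1=1$ and $b_v=C_v-C_{v-1}-f_{v-1}$ for $v>1$.

All $b_v$ are positive. If $v-1$ is special, then $b_v\ge D-1$. Otherwise $A_v-A_{v-1}\ge\mu$, and so $b_v\ge\mu^2-D-\mu=\mu$. In particular, for every edge $e=(u,v)$ the numbers
$$
A_e=A_v-A_u,\qquad C_e=C_v-C_u
$$
are positive integers.

**Lemma 3.** *Let $e=(u,v)$ be an edge. On the range $u\le w\le\rho_e$, the function*
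$$
\varphi_e(w)=C_eA_w+A_e\Big(\sum_{w\le i<\rho_e}f_i+\sum_{j>w}b_j\Big)
$$
*attains its minimum exactly at $u$ and $v$.*

*Proof.* Since $f_w+b_{w+1}=C_{w+1}-C_w$, the function differs from $C_eA_w-A_eC_w$ by a constant. It therefore suffices to show that all other points of the range lie strictly below the line through the points of $u$ and $v$.

Let $e$ be long and $u<w<v$. By (A1), neither $u$ nor $v-1$ is special, so $A_w-A_u\ge\mu$ and $A_v-A_w\ge\mu$. At $A_w$, the line through $(A_u,A_u^2)$ and $(A_v,A_v^2)$ has height
$$
A_w^2+(A_w-A_u)(A_v-A_w)\ge C_w+\mu^2.
$$
The line through the points of $u$ and $v$ is lower there by at most $D<\mu^2$.

Let $e$ be short. Then $A_e=u$, and the line has slope at least $D/u>\mu s^2>2A_s$. As $v$ is not special, the slope from the point of $v$ to that of any $w>v$ is at most $A_v+A_w\le 2A_s$. ∎

### 4.2 The Reduction

**Theorem 1.** *The Sequencing Problem is NP-hard.*

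*Proof.* Take an arranged graph as above and a bound $\kappa\le s$ on the size of a vertex cover.

*The jobs.* There are jobs $N_i$ and $S_i$ for every vertex $i$, and a job $e$ for every edge. The $N$-jobs and the $S$-jobs are each listed by increasing index, and the edges lexicographically. We interleave the three lists so that

- the vertex jobs before $e=(u,v)$ are exactly $N_1,\dots,N_{\rho_e-1}$ and $S_1,\dots,S_u$, and
- $N_i$ is listed before $S_i$ for every $i$.

This is possible because $u$ and $\rho_e$ are non-decreasing and $u\le\rho_e-1$. Before each edge, and at the end, we insert first the missing $N$-jobs and then the missing $S$-jobs.

The permutation $\pi$ gives the smallest values to the $S$-jobs, increasing along the list. The next values go to the edges, decreasing along the list. The largest values go to the $N$-jobs, increasing along the list.

Let $\lambda=\mu(s+1)$, and let $H$ be an integer chosen below. The weights are as follows.

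| job | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| $N_i$ | $Hif_i$ | $0$ | $Hf_i$ |
| $S_j$ | $Hjb_j+\mu/f_j$ | $Hb_j$ | $0$ |
| $e$ | $\lambda A_e$ | $\lambda C_e$ | $0$ |

We write $y(J),q(J),z(J)$ for the symbols of a job $J$. All symbols of weight zero are $q$- or $z$-symbols and can be placed at the end for free. The remaining constraints are:

- $q(S_j)$ follows $y(S_1),\dots,y(S_j)$;
- for $e=(u,v)$, the symbol $q(e)$ follows $y(e)$ and $y(S_1),\dots,y(S_u)$;
- $z(N_i)$ follows the $y$-symbols of $N_i$ and of all jobs listed before it.

*The cost.* Let $\Omega$ be the set of pairs $(i,j)$ such that $N_i$ is listed before $S_j$. It contains all pairs with $i\le j$. Expanding (1) gives
$$
H^2X+H\Big(P+\lambda\sum_eY_e\Big)+\lambda^2Q,
$$
where
$$
\begin{aligned}
X={}&\sum_{(i,j)\in\Omega}f_ib_j\big(i\,[y(N_i)<q(S_j)]+j\,[y(S_j)<z(N_i)]\big)+\sum_{i<j}jf_jf_i\,[y(N_j)<z(N_i)],\\
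P={}&\sum_{(i,j)\in\Omega}\frac{\mu}{f_j}f_i\,[y(S_j)<z(N_i)],\\
Y_e={}&C_e\sum_{i<\rho_e}if_i\,[y(N_i)<q(e)]+A_e\sum_{i<\rho_e}f_i\,[y(e)<z(N_i)]+A_e\sum_{j>u}b_j\,[y(e)<q(S_j)]
\end{aligned}
$$
for $e=(u,v)$. The term $Q$ comes from pairs of edge jobs and is at most $Q_0=(\sum_eA_e)(\sum_eC_e)$. All these quantities are non-negative integers that do not depend on $H$.

*Tight sequences.* We have $y(N_i)<z(N_i)$ and $y(S_j)<q(S_j)$. Hence, for every $(i,j)\in\Omega$, at least one of its two indicators in $X$ equals one. It follows that
$$
X\ge X_0:=\sum_{(i,j)\in\Omega}f_ib_j\min(i,j).
$$
Call a sequence *tight* if $X=X_0$. A tight sequence satisfies
$$
z(N_i)<y(S_j)\quad\text{and}\quad z(N_i)<y(N_j)\qquad\text{for all }i<j, \tag{2}
$$
and it satisfies $y(S_j)<z(N_i)$ for all $(i,j)\in\Omega$ with $i>j$.

Call a vertex $i$ *selected* if $y(S_i)<z(N_i)$. Let $P_0$ be the sum of $\mu f_i/f_j$ over the pairs in $\Omega$ with $i>j$. In a tight sequence,
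$$
P=P_0+\mu\cdot(\text{number of selected vertices}). \tag{3}
$$

*Claim.* In a tight sequence, every edge $e=(u,v)$ satisfies $Y_e\ge\varphi_e(u)$. Equality implies that $u$ or $v$ is selected.

To prove this, let $w$ be the least index below $\rho_e$ with $q(e)<y(N_w)$, and let $w=\rho_e$ if there is none. For $i<u$, (2) gives $y(N_i)<z(N_i)<y(S_u)<q(e)$. Thus $u\le w\le\rho_e$. By the choice of $w$, the first term of $Y_e$ is at least $C_eA_w$.

Next, $y(e)<z(N_w)$. For $w<\rho_e$ this follows from $y(e)<q(e)<y(N_w)$. For $w=\rho_e$ it holds because $N_w$ is listed after $e$. By (2), the symbol $y(e)$ then precedes $z(N_i)$ for all $i\ge w$ and $q(S_j)$ for all $j>w$. Hence $Y_e\ge\varphi_e(w)$.

Suppose that $w$ is not selected, so that $z(N_w)<y(S_w)$. Then $w\ne u$, since otherwise $y(N_u)<y(S_u)<q(e)$ would contradict the choice of $w$. Therefore $w>u$ and $y(e)<q(S_w)$, which adds the positive term $A_eb_w$ to the bound on $Y_e$. The claim now follows from Lemma 3.

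*The threshold.* Let $Y_0=\sum_{e=(u,v)}\varphi_e(u)$ and
$$
\begin{aligned}
H&=1+\max\{\lambda^2Q_0,\ P_0+\mu s+\lambda Y_0\},\\
t&=H^2X_0+H(P_0+\mu\kappa+\lambda Y_0+1)-1 .
\end{aligned}
$$
All numbers are polynomial in $s$.

Suppose a sequence has cost at most $t$. It is tight because $t<H^2(X_0+1)$. Consequently,
$$
P+\lambda\sum_eY_e\le P_0+\mu\kappa+\lambda Y_0 .
$$
By (3) and the claim, at most $\kappa$ vertices are selected. Since $\lambda>\mu\kappa$, equality holds in the claim for every edge. So the selected vertices form a vertex cover.

Conversely, take a vertex cover of size at most $\kappa$ and assign every edge to one of its ends in the cover. For $i=1,\dots,s$, write the block
$$
y(N_i)\ z(N_i)\ y(S_i)\ q(S_i)
$$
if $i$ is not in the cover. Otherwise write
$$
y(S_i)\ q(S_i)\ \cdots\ y(N_i)\ z(N_i),
$$
where the dots stand for the pairs $y(e)\,q(e)$ of the edges assigned to $i$. Append the symbols of weight zero.

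This order satisfies the constraints, because $S_j$ is listed before $N_i$ only if $j<i$, and because $e=(u,v)$ lies in a block between $u$ and $\rho_e$. It is tight and selects exactly the cover. By Lemma 3, $Y_e=\varphi_e(u)$ for every edge. As $\lambda^2Q<H$, its cost is at most $t$. ∎

## 5 Kernel Lower Bounds for Ordinal Two-Factorizations

### 5.1 Exchanging the Factors

Given an instance of the Sequencing Problem, we define a context that we call its *switch*. The objects are $a,a'$ and $h_j,y_j$ for all jobs $j$. The attributes are $c,c'$ and $n_j,q_j,z_j$ for all jobs $j$. The non-incidences are exactly the following:

- $y_j\lhd q_i$ if $j\le i$ and $\pi(j)\le\pi(i)$;
- $y_j\lhd n_i,z_i$ and $h_j\lhd n_i,q_i,z_i$ if $j\le i$;
- $h_j\lhd c,c'$ and $y_j\lhd c'$ for all $j$;
- $a\lhd m$ for every attribute $m\ne c$, and $a'\lhd z_i$ for all $i$.

The incidences $(a,c)$ and $(a',c')$ are the *ends* of the switch. Every pair that occurs in (1) is an incidence.

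**Lemma 4.** *Let $<_1$ and $<_2$ be admissible orders of a switch with $c<_2a$ and $c'<_1a'$. Suppose that each incidence $(h_i,n_{i-1})$ is covered by one of them. Then $<_2$ induces a sequence, and every pair charged to this sequence in (1) is covered by neither order.*

*Proof.* The constraints on a sequence are non-incidences of the switch, so $<_2$ induces a sequence. For $i\ge2$ we have $h_i<_2c<_2a<_2n_{i-1}$, and therefore $n_{i-1}<_1h_i$. For $j<i$, this gives
$$
y_j<_1n_{i-1}<_1h_i<_1q_i .
$$
Moreover, $y_j<_1c'<_1a'<_1z_i$ for all $i,j$. So $<_1$ covers none of the pairs in (1), and the charged pairs are those that $<_2$ does not cover. ∎

For the converse, we write orders as words. Let $\mathbf h,\mathbf n,\mathbf z$ list all $h_j$, all $n_j$ and all $z_j$, respectively. Let $\Pi$ list the pairs $y_j\,q_j$ by increasing $\pi(j)$. The *straight pair* is
$$
\begin{aligned}
U&=a\ a'\ (h_1y_1q_1n_1z_1)\cdots(h_py_pq_pn_pz_p)\ c\ c',\\
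V&=\mathbf h\ c\ a\ \Pi\ \mathbf n\ c'\ a'\ \mathbf z .
\end{aligned}
$$
For a sequence $\Lambda$, the *twisted pair* is
$$
\begin{aligned}
U^*&=a\ (h_1y_1q_1n_1)\cdots(h_py_pq_pn_p)\ c\ c'\ a'\ \mathbf z,\\
V^*&=\mathbf h\ c\ a\ a'\ \Lambda\ \mathbf n\ c' .
\end{aligned}
$$

**Lemma 5.** *All four orders are admissible. The straight pair covers all incidences. The twisted pair misses only pairs $(h_j,z_i)$ and the pairs charged to $\Lambda$ in (1).*

*Proof.* Admissibility is read off from the list of non-incidences. The table contains all incidences and names an order that covers them.

| incidence | straight | twisted |
|---|---|---|
| $(h_j,q_i),(h_j,n_i),(y_j,q_i),(y_j,n_i)$ with $j>i$ | $U$ | $U^*$ |
| $(a,c)$ and $(y_j,c)$ | $V$ | $V^*$ |
| $(a',c),(a',c'),(a',q_i),(a',n_i)$ | $V$ | $U^*$ |
| $(y_j,q_i)$ with $j<i$ and $\pi(j)>\pi(i)$ | $V$ | $V^*$, unless charged |
| $(y_j,z_i)$ with $j>i$ | $U$ | $V^*$, unless charged |
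| $(h_j,z_i)$ with $j>i$ | $U$ | none |

∎

### 5.2 An Odd Cycle of Switches

**Theorem 2.** *The Sequencing Problem cross-composes into the Ordinal Two-Factorization Problem with parameter $k$. Hence the latter has no polynomial compression, and in particular no polynomial kernel, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* Take $T$ instances of the Sequencing Problem. As thresholds are unary, we may assume that they share the threshold $t$. By repeating an instance, we may also assume that $T$ is odd.

*The context.* Take the switches of all instances, and denote the ends of switch $\tau$ by $(a_\tau,c_\tau)$ and $(a'_\tau,c'_\tau)$. For $\sigma<\tau$, no object of switch $\sigma$ has an attribute of switch $\tau$. Every object of switch $\tau$ has every attribute of switch $\sigma$, with the exceptions
$$
a_{\sigma+1}\lhd c'_\sigma\qquad(1\le\sigma<T).
$$
Add an object $g^*$ and an attribute $m^*$ whose only non-incidences are
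$$
g^*\lhd m^*,\qquad g^*\lhd c'_T,\qquad a_1\lhd m^* .
$$

Let $W$ be the maximum of $4p+\sum_j(\alpha_j+\beta_j+\gamma_j)$ over all instances. Put
$$
R=W^2+1,\qquad k=R^2(t+1)-1 .
$$
In each switch, give $y_j,q_j,z_j$ the weights $R\alpha_j+1$, $R\beta_j+1$, $R\gamma_j+1$, and give $h_j$ the weight $1$. All other elements have weight $k+1$.

We output the context of copies from Lemma 1 together with $k$. This takes polynomial time, and $k$ is polynomial in the length of the largest instance. It remains to show that the weighted loss is at most $k$ if and only if some instance is positive.

*Small loss gives a positive instance.* Take two admissible orders whose uncovered incidences have total weight at most $k$. They cover every incidence that involves an element of weight $k+1$.

Let $h$ be the object $h_1$ of the first switch and $z$ the attribute $z_1$ of the last one. For every $\tau<T$, the incidences $(a'_\tau,c'_\tau)$ and $(a_{\tau+1},c_{\tau+1})$ are incompatible. So are consecutive members of
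$$
(a'_T,c'_T),\quad(g^*,z),\quad(h,m^*),\quad(a_1,c_1).
$$
All these incidences are covered. Hence each is covered by exactly one of the two orders, and the covering order changes at each of these $T+2$ incompatibilities.

Together with the passages from one end of a switch to the other, the incompatibilities form a cycle. Since $T+2$ is odd, the two ends of some switch are covered by different orders. Lemma 4 applies to this switch, because its attributes $n_i$ have weight $k+1$. It yields a sequence of cost at most $k/R^2<t+1$.

*A positive instance gives small loss.* In the switch of a positive instance, use the twisted pair for a sequence of cost at most $t$. In all other switches, use the straight pair.

In either pair, one word begins with $a$ and the other with $\mathbf h\,c\,a$. Likewise, one word ends with $c'$ and the other with $c'a'\mathbf z$. We concatenate the words, switch by switch, into two orders $L_1$ and $L_2$. We start $L_1$ with the word that begins with $a_1$. At every junction, the ending $c'$ is continued by the beginning $\mathbf h\,c\,a$, and the ending $c'a'\mathbf z$ by the beginning $a$.

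With this rule, the type of beginning in $L_1$ changes after a straight switch and stays the same after the twisted one. There are $T-1$ straight switches, which is an even number. So a further word of $L_1$ would begin with $a$. In other words, $L_1$ ends with $c'_Ta'_T\mathbf z$, and $L_2$ ends with $c'_T$.

At the junction of the switches $\tau$ and $\tau+1$, we now make the replacements
$$
\begin{aligned}
c'_\tau\ \mathbf h\ c_{\tau+1}\ a_{\tau+1}\ &\longrightarrow\ \mathbf h\ c_{\tau+1}\ a_{\tau+1}\ c'_\tau,\\
c'_\tau\ a'_\tau\ \mathbf z\ a_{\tau+1}\ &\longrightarrow\ a_{\tau+1}\ c'_\tau\ a'_\tau\ \mathbf z,
\end{aligned}
$$
one in each order. They do not change the order within a switch, and they never move an attribute in front of an object. They put $a_{\tau+1}$ before $c'_\tau$, so both orders become admissible.

Before the replacements, every incidence between two different switches was covered twice. The first replacement uncovers only the pairs $(h_j,c'_\tau)$ with $h_j$ in switch $\tau+1$. The second uncovers only the pairs $(a_{\tau+1},z_i)$ with $z_i$ in switch $\tau$. Each of these remains covered by the other order.

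Finally, insert $g^*m^*$ directly after $a_1$ in $L_1$. In $L_2$, insert $g^*$ directly before $c'_T$ and append $m^*$. Both orders remain admissible. Now $L_1$ covers all incidences of $m^*$, and $L_2$ covers all incidences of $g^*$.

By Lemma 5, only the twisted switch has uncovered incidences, and they are charged pairs or pairs $(h_j,z_i)$. The weight of each has the form
$$
(Rx+1)(Rx'+1)\le R^2xx'+R(x+1)(x'+1),
$$
where $x,x'$ are weights of the Sequencing instance and $x=0$ for $h_j$. Their total weight is at most $R^2t+RW^2\le k$.

The second statement of the theorem follows from Theorem 1 and Proposition 1. ∎

### 5.3 Replacing the Incompatibility Graph

Taken literally, Open Question 1 of [14] has a small counterexample. Take two $3\times3$ contexts in which exactly the diagonal is missing, with no incidences between them. The incompatibility graph of each consists of three disjoint edges, and incidences from different parts are incompatible. A largest induced bipartite subgraph therefore has six vertices. One such subgraph consists of a perfect matching from each part, and a matching of size six is not two-factorizable.

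This example only exploits a tie between optimal subgraphs. The next statement excludes better tie-breaking, and also every other choice of graph.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps each pair $(\mathbb K,k)$ to a graph $\Gamma$ and a number $k'\le k^{O(1)}$ such that $\mathbb K$ has loss at most $k$ if and only if $\Gamma$ can be made bipartite by deleting at most $k'$ vertices.*

*Proof.* Kratsch and Wahlström [21] give a randomized polynomial compression for the latter problem that has no false negatives. Composed with such an algorithm, it would give one for the Ordinal Two-Factorization Problem. Apply Theorems 1 and 2 and Proposition 1. ∎

### 5.4 Geometric Graph Classes

*Circular-arc graphs*, *trapezoid graphs* and *rectangle graphs* are the intersection graphs of arcs of a circle, of trapezoids spanned between two fixed parallel lines, and of axis-parallel rectangles, respectively.

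Let $\Gamma(\mathbb K)$ be the graph on $G\cup M$ in which $G$ and $M$ are cliques and the remaining edges are the incidences. We use the known fact that $\Gamma(\mathbb K)$ is a circular-arc graph if and only if $\mathbb K$ is two-factorizable [3, 25].

**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, none of the following problems has a polynomial compression with respect to $k$:*

1. *delete at most $k$ edges of a graph to obtain a circular-arc graph;*
2. *delete at most $k$ edges of a graph to obtain a trapezoid graph;*
3. *add at most $k$ edges to a graph to obtain a rectangle graph.*

*Proof.* We reduce the Ordinal Two-Factorization Problem to each of them without changing $k$.

For the first two problems, extend $\mathbb K$ by an object $g_0$ and an attribute $m_0$ without incidences. Then add an object $g_1$ and an attribute $m_1$ whose only non-incidence is $g_1\lhd m_1$. Let $\mathbb K^+$ arise by taking $2k+1$ copies of each of these four elements.

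The loss does not change. Indeed, put $g_0$ first and $m_0$ last in both orders. Then put $g_1m_1$ at the very beginning of one order and at the very end of the other, keeping copies together.

The output graph is $\Gamma(\mathbb K^+)$. After $k$ edge deletions, each new element has a copy that lost no edge, and we use the four names for such copies.

1\. If the loss is at most $k$, deleting the uncovered incidences gives a circular-arc graph. Conversely, suppose that $k$ deletions give a circular-arc graph. If an edge $gg'$ inside $G$ were deleted, then $\{g_1,m_1\}$ and $\{g,g',m_0\}$ would induce $K_{2,3}$. This is impossible, because two disjoint arcs leave two gaps and every arc that meets both contains one of the gaps. Symmetrically, no edge inside $M$ is deleted. The cited fact, applied to the subgraph induced on $G\cup M$, bounds the loss by $k$.

2\. Write two admissible orders on the two lines. Let each object extend from its positions to the far left, and each attribute from its positions to the far right. An object and an attribute then meet exactly if their pair is covered.

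Conversely, take a trapezoid representation with distinct endpoints after $k$ deletions. We may assume that $g_0$ lies to the left of $m_0$. Every $m\in M$ meets $m_0$ and avoids $g_0$, so it lies to the right of $g_0$. Every $g\in G$ meets $g_0$, so it lies to the left of each $m\in M$ that it avoids. On each line, order the objects by their right endpoints together with the attributes by their left endpoints. These orders are admissible for $\mathbb K$ and cover all incidences that were not deleted.

3\. Following Yannakakis [26], take the complete graph on $G\cup M$ and remove the pairs in $I$. A graph in which $G$ and $M$ are cliques is an interval graph exactly if its non-edges form a Ferrers relation. Indeed, a violation of the Ferrers condition is an induced four-cycle, and a linear order for a Ferrers relation gives a representation by rays. A graph is a rectangle graph exactly if its edge set is the intersection of the edge sets of two interval graphs. Hence the least number of edges to add is the loss of $\mathbb K$. ∎

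## 6 An Algorithm for Almost Maximal Factorizations

We now turn from the exact loss to the number of covered incidences. Let $\mathrm{OPT}_r$ be the largest size of a union of $r$ ordinal factors. The rectangles $A\times B$ of a chain of concepts form an ordinal factor, and every ordinal factor is contained in one of this kind [16].

The difficulty is that different chains overlap. Our algorithm uses the fact that two rectangles of very different shape can hardly overlap, wherever they lie in the context.

**Theorem 3.** *Given a context, its concepts, an integer $r\ge1$ and a rational $0<\varepsilon<1$, one can compute $r$ ordinal factors that cover at least $(1-\varepsilon)\mathrm{OPT}_r$ incidences in time*
$$
(|\mathfrak B|+1)^{O(r^2\varepsilon^{-1}\log(2r/\varepsilon))}\cdot(|G|+|M|)^{O(1)} .
$$

*Proof.* Ignore concepts with an empty extent or intent, and let $\delta=\varepsilon/(2r)$. The *class* of a concept $(A,B)$ is $\lfloor\log_{1+\delta}|A|\rfloor$, and its *shape* is $\log_2(|A|/|B|)$. Both are non-decreasing along a chain. A chain is *thin* if it has at most one concept of each class.

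*Thin chains suffice.* In each chain of an optimal solution, keep only the smallest concept of every class. Consider an attribute, and the largest concept of a chain that contains it. The concept kept from that class also contains the attribute, and its extent has at least a $1-\delta$ fraction of the size. So each factor loses at most a $\delta$ fraction of its incidences. The union loses at most $r\delta\,\mathrm{OPT}_r=(\varepsilon/2)\mathrm{OPT}_r$.

*Distant shapes hardly overlap.* For an integer $\Delta\ge2$, let window $j$ consist of the concepts with shape in $[j\Delta,(j+1)\Delta)$. Two concepts that are $\ell$ steps apart in a thin chain differ in shape by more than $(\ell-1)\delta$. A thin chain therefore has at most $\nu=\lfloor\Delta/\delta\rfloor+2$ concepts in each window. Choose $\Delta=O(\log(2r/\varepsilon))$ such that
$$
\eta:=2(r\nu)^2\,2^{-\Delta/2}\le\varepsilon/8 .
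$$

Take any $r$ thin chains. Let $E_j$ be the union of their rectangles in window $j$, and let $E=\bigcup_jE_j$. Concepts $(A,B)$ and $(\tilde A,\tilde B)$ with shapes $\theta\le\tilde\theta$ share at most
$$
|A||\tilde B|=\sqrt{|A||B|\cdot|\tilde A||\tilde B|}\;2^{-(\tilde\theta-\theta)/2}
$$
incidences. For $i<j$, it follows that
$$
|E_i\cap E_j|\le(r\nu)^2\sqrt{|E_i||E_j|}\;2^{-(j-i-1)\Delta/2}.
$$

Let $Z=\sum_{j\ge i+2}|E_i\cap E_j|$. The Cauchy–Schwarz inequality, applied for each value of $j-i$, gives $Z\le\eta\sum_j|E_j|$. The Bonferroni inequality, applied separately to the even and the odd windows, gives $\sum_j|E_j|\le2|E|+Z$. Hence $Z\le4\eta|E|\le(\varepsilon/2)|E|$.

Define the *score* of the chains as $\sum_j|E_j\setminus E_{j-1}|$. An incidence of $E$ is counted in its first window. It is counted again in window $j$ only if it also lies in some $E_i$ with $i\le j-2$. Thus
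$$
|E|\le\text{score}\le|E|+Z\le(1+\varepsilon/2)|E| . \tag{4}
$$

*Maximizing the score.* We process the windows in increasing order by dynamic programming. For each chain, a state records its concepts in the current window and its largest concept so far, if there is one. A transition extends each chain by at most $\nu$ concepts of the next window, such that it remains a thin chain, and earns $|E_j\setminus E_{j-1}|$. Both the validity and the value of a transition are determined by the two states.

There are at most $(|\mathfrak B|+1)^{r(\nu+1)}$ states per window and $O(\log(|G||M|+1))$ windows. This gives the running time. By (4), thin chains of maximum score cover at least
$$
\frac{1-\varepsilon/2}{1+\varepsilon/2}\,\mathrm{OPT}_r\ge(1-\varepsilon)\mathrm{OPT}_r
$$
incidences. ∎

## 7 Runtime Discussion

The concepts of a context can be listed with polynomial delay [17], but there may be exponentially many. A *contranominal scale* of dimension $d$ is a $d\times d$ subcontext in which exactly the diagonal is missing. For fixed $d$, a context without such a scale has $O(|G|^{d-1})$ concepts [1]. On these contexts, Theorem 3 is a polynomial-time approximation scheme in the usual sense for every fixed $r$. Its exponent is large, and we make no claim about its practical performance.

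The lower bounds concern algorithms that preserve the exact answer and output a single instance. They do not exclude a running time of the form $f(k)\cdot(|G||M|)^{O(1)}$. Nor do they exclude an algorithm that solves many small instances. On the contexts of Theorem 2, for example, it suffices to examine each switch separately.

## 8 Conclusion

We showed that the Ordinal Two-Factorization Problem, parameterized by the number of removed incidences, has no polynomial compression unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. With the known cases, this means that under the same assumption a polynomial kernel exists for one factor and for no larger fixed number of factors. The conditional bound also rules out an exact replacement for the incompatibility graph with a polynomially bounded deletion budget, and it extends to three geometric graph modification problems. For a fixed number of factors, a coverage within any fixed fraction of the optimum can nevertheless be computed in polynomial time from the context and its concept lattice.

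Our reduction relies on choosing the weights of objects and attributes independently. This freedom is missing in the contexts $(X,X,\not\le)$ of ordered sets. The proof therefore does not decide whether extending an order to dimension two has a polynomial kernel.
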